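# Spiked Regression Through One Scalar: A Short Proof of the Alignment Risk Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the Li–Sonthalia formula for the risk of minimum-norm least squares on spiked data. The proof covers both sides of the interpolation threshold, orthogonally invariant noise, misspecified targets and covariate shift, and it needs no upper bound on the spike. The estimator is found by minimizing a quadratic in one variable, whose coefficients are evaluated by elementary Gaussian estimates. A sign change of the spike factor then gives the bias up to an additive $o(1)$, even when the bias diverges. One spectral moment condition, used but not listed in the original work, is stated explicitly. An example shows that the formula is false if this condition is dropped.

## 1 Introduction

A single strong direction in the data can decide whether an interpolating linear model generalizes. Li and Sonthalia [9] quantify this for a data matrix $X=\theta uv^\top+A$, a rank-one spike plus an isotropic bulk, with targets that weight the two parts differently. Their main result [9, Theorem 5 and Appendix D] evaluates the bias, variance, data noise and target alignment terms of the risk. Their classification of overfitting regimes is deduced from it.

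The proof in [9] expands the pseudoinverse of $X$ inside each term and estimates the resulting products, using more than thirty lemmas. This raises two questions.

- **Q1:** Can the estimator be computed without expanding the pseudoinverse of $X$?
- **Q2:** Can a growing spike be handled without tracking concentration rates?

**Contributions.** The answer to both is yes. The whole proof is in Appendices A and B, and it uses no result from [9].

- **A Scalar Reduction:** The estimator is an explicit combination of three vectors, determined by one scalar quadratic (Lemma 1). All four risk terms are read from this identity.
- **A Reflection in Place of Rates:** The bias contains an expectation multiplied by $\theta$. Averaging over $v$ and $-v$ cancels this factor exactly.
- **Scope of the Formula:** We remove the restriction $\theta^2=O(d\tau^2)$ and give a bias remainder valid for every test spike. We also show that the hypotheses printed in [9] need a supplement (Remark 1).

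**Table 1: The two proofs compared.**

| Task | In [9] | Here |
|---|---|---|
| Compute the estimator | Meyer's pseudoinverse formula | One scalar quadratic |
| Compute its norm | Four matrix expansions per regime | Inner products of three vectors |
| Take expectations | Hypercontractivity; variances of products and reciprocals | Hölder's inequality |
| Treat a growing spike | $O(1/n)$ covariance bounds | The reflection $v\mapsto-v$ |

**Risk of Least Squares.** Hastie et al. [8] and Cheng and Montanari [2] give ridgeless risk formulas for general covariances. Watanabe et al. [12] derive an explicit formula for Gaussian data with one spike and linear targets. These works assume independent samples. *The columns of an orthogonally invariant bulk can be dependent, and our argument allows this.*

**Rank-One Updates.** The method of [9] builds on Sonthalia and Nadakuditi [11] and on Meyer's update formula [10]. Güttel et al. [6] give a simpler update for full-rank matrices, aimed at computation. Lemma 1 is a variational counterpart of these identities, and its denominator is Meyer's up to scale. Its partial minimization is in the spirit of Frisch and Waugh [5]. Most of the limits in Lemma 2 also occur in [9, 11], and sign symmetrization is a standard device. *Our contribution is to combine these ideas so that the matrix expansions and rate estimates become unnecessary.*

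**Notation.** Limits are taken as $n,d\to\infty$. We write $k=\min(n,d)$ and $\ell=\max(n,d)$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\dagger$ is the pseudoinverse.

## 2 Problem Setting

We use the model of [9], with $d/n\to c\in(0,\infty)\setminus\{1\}$.

**Data Model.** The training matrix is $X=\theta uv^\top+A\in\mathbb R^{d\times n}$. Let $\sigma_1\ge\dots\ge\sigma_k$ be the singular values of $A$, and set $\lambda_i=\sigma_i^2/(\tau^2\ell)$.

**Assumption 1 (Signal).** The unit vector $u$ is deterministic, $\theta>0$, and $v\sim\mathcal N(0,I_n)$.

**Assumption 2 (Noise).**

(a) The entries of $A$ are centered and uncorrelated, with variance $\tau^2$ and finite fourth moments. Multiplying $A$ on either side by a fixed orthogonal matrix preserves its law. The empirical law of the $\lambda_i$ converges weakly, in probability, to the Marchenko–Pastur law with mean one and ratio $c_0=\min(c,1/c)$.

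(b) For every $j\in\mathbb Z$, $\ \limsup\mathbb E\big[\frac1k\sum_i\lambda_i^j\big]<\infty$. In particular, $A$ has full rank almost surely for large $n$.

**Remark 1 (The Moment Condition).** Only (a) is listed in [9], but the proof there also uses (b). It takes the inverse spectral moments to be bounded in Lemma 9 and Step 3(b), and the normalized top singular value to be bounded in Lemma 18. Neither follows from weak convergence. Appendix D shows that Gaussian noise satisfies (b), and that the theorem is false under (a) alone.

**Target Model.** Fix $b\in[-1,1]$, and let $\beta$ be uniform among unit vectors with $\beta^\top u=b$. The targets are
$$y=\alpha_Z\theta b\,v+\alpha_AA^\top\beta+\varepsilon,$$
where $\varepsilon$ has i.i.d. centered entries of variance $\tau_\varepsilon^2$. The variables $v,A,\beta,\varepsilon$ are independent.

**Generalization Risk.** The estimator is $\hat\beta=(X^\top)^\dagger y$. A test pair has the form
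$$\tilde x=\tilde\theta\tilde v u+\tilde a,\qquad \tilde y=\tilde\alpha_Z\tilde\theta b\,\tilde v+\tilde\alpha_A\tilde a^\top\beta+\tilde\varepsilon .$$
Here $\tilde v,\tilde a,\tilde\varepsilon$ are centered, with covariances $1,\tilde\tau^2I_d,\tilde\tau_\varepsilon^2$. They are independent of one another and of the training variables. The excess risk is $\mathcal R=\mathbb E(\tilde y-\tilde x^\top\hat\beta)^2-\tilde\tau_\varepsilon^2$.

## 3 Theoretical Results

We state three special cases and then the general theorem. All parameters may depend on $n$.

**Assumption 3 (Scaling).** We have $\tau=\Theta(1)$ and $\theta=\Omega(\tau)$. The four target coefficients, $\tau_\varepsilon$ and $\tilde\tau$ are bounded.

The following constants describe both regimes:
$$q=\min(1,1/c),\qquad \kappa=\frac{\min(1,c)}{|1-c|},\qquad \rho=\frac{q\theta^2}{q\theta^2+\tau^2},$$
$$\Delta=\alpha_Z-q\alpha_A,\qquad \delta=\tilde\alpha_Z-\alpha_Z .$$
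Assumptions 1–3 hold throughout this section. Sections 3.1–3.3 also take $\tilde\theta=\theta$ and $\tilde\tau=\tau$.

### 3.1 Well-Specified Targets

**Theorem 1.** If all four target coefficients equal $\alpha$, then
$$\mathcal R=\kappa\tau_\varepsilon^2+\alpha^2\tau^2(1-q)\left[1+b^2\,\frac{\theta^2\big(c(c-2)\tau^2-\theta^2\big)}{(\theta^2+c\tau^2)^2}\right]+o(1).$$

### 3.2 Misspecified Targets Without Covariate Shift

**Theorem 2.** If $\tilde\alpha_Z=\alpha_Z$ and $\tilde\alpha_A=\alpha_A$, then $\mathcal R=\mathcal R_0+o(1)$, where
$$\mathcal R_0=\kappa\tau_\varepsilon^2+\tau^2\begin{cases}\dfrac{b^2\rho\Delta^2}{1-c},&c<1,\\[8pt](1-q)\alpha_A^2+b^2\rho\left(\dfrac{c\Delta^2}{c-1}\,\dfrac{\theta^2+c^2\tau^2}{\theta^2+c\tau^2}-2\alpha_A\Delta\right),&c>1.\end{cases}$$

### 3.3 Misspecified Targets With Covariate Shift

**Theorem 3.** For arbitrary test coefficients,
$$\mathcal R=\mathcal R_0+\theta^2b^2\delta\big(\delta+2(1-\rho)\Delta\big)+\tau^2(\tilde\alpha_A-\alpha_A)\big(\tilde\alpha_A+\alpha_A-2q\alpha_A-2b^2\rho\Delta\big)+o(1).$$

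### 3.4 General Theorem

**Theorem 4 (Generalization Risk).** Under Assumptions 1–3, and for any $\tilde\theta$, the excess risk is the sum of the following four terms.

- **Bias.**
$$\tilde\theta^2\left[b^2\big(\delta+(1-\rho)\Delta\big)^2+\frac{q(1-q)\alpha_A^2\tau^2+\kappa\tau_\varepsilon^2}{d}\,\frac{\theta^2+\tau^2}{(q\theta^2+\tau^2)^2}+o\!\left(\frac{b^2+1/d}{\theta^2}\right)\right].$$

- **Variance.** This is $\tilde\tau^2\big[q\alpha_A^2+\kappa\tau_\varepsilon^2/\tau^2+b^2\rho\,\Phi\big]+o(1)$, where
$$\Phi=\frac{\rho+c(1-\rho)}{1-c}\Delta^2+2\alpha_A\Delta\quad(c<1),\qquad \Phi=\frac{c}{c-1}\Delta^2\quad(c>1).$$

- **Data Noise.** This is $\tilde\alpha_A^2\tilde\tau^2$.

- **Target Alignment.** This is $-2\tilde\alpha_A\tilde\tau^2\big(q\alpha_A+b^2\rho\Delta\big)+o(1)$.

In particular, the total error is $o(1)$ whenever $\tilde\theta=O(\theta)$.

**Remark 2 (Comparison With the Original Statement).** Substituting the constants gives the expressions of [9, Appendix D], where $\|\beta\|=1$, with three differences.

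1. The $O(1/d)$ summands in the variance and alignment are absorbed into $o(1)$.
2. The bias stated there for $c<1$ has a plus sign in place of a product. Step 5 of that proof has the product, as we do.
3. For $c>1$, our $\alpha_A^2/d$ term in the bias has the factor $\theta^2+\tau^2$ where [9] has $\theta^2$.

The third difference is $o(1)$ when $\tilde\theta=O(\theta)$, which the error estimates of [9] implicitly assume. Outside that range the correction is needed. For $b=0$, $\theta=\tau=1$ and $\tilde\theta^2=d$, it equals $(c-1)\alpha_A^2/(c+1)^2$.

## 4 Conclusion

The spike enters the least squares problem through one number, the error in the fitted spike coefficient. Solving for that number first reduces the risk calculation to a few inner products of the bulk. A reflection makes the calculation uniform over large spikes, so the operator norm and Frobenius norm scalings of [9] need no separate treatment.

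## A Proof of Theorem 4

Call a sequence of random variables $Y$ *tame* if $\limsup\mathbb E|Y|^j<\infty$ for every $j\ge1$. A vector is tame if its norm is. Write $Y\simeq Y'$ if both sides are tame and $Y-Y'\to0$ in probability. We use three rules.

- Sums and products of tame variables are tame, by Hölder's inequality. Hence relations $\simeq$ can be added and multiplied.
- A relation can be inverted if both reciprocals are tame, since $1/Y-1/Y'=(Y'-Y)/(YY')$.
- If $Y\simeq Y'$, then $\mathbb EY=\mathbb EY'+o(1)$, by uniform integrability.

Appendix B proves the two standard estimates that we need, Lemmas 3 and 4.

### A.1 Step 1: Decompose and Normalize

Averaging over the test point gives
$$\mathcal R=\underbrace{\tilde\theta^2\,\mathbb E(\tilde\alpha_Zb-u^\top\hat\beta)^2}_{\text{Bias}}+\underbrace{\tilde\tau^2\,\mathbb E\|\hat\beta\|^2}_{\text{Variance}}+\underbrace{\tilde\alpha_A^2\tilde\tau^2}_{\text{Data Noise}}+\underbrace{\big(-2\tilde\alpha_A\tilde\tau^2\,\mathbb E\,\beta^\top\hat\beta\big)}_{\text{Target Alignment}}.\tag{1}$$

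Since $\hat\beta$ is affine in $\varepsilon$, these terms depend on $\varepsilon$ only through its mean and covariance. We may therefore take $\varepsilon$ Gaussian.

Dividing $X$ and $y$ by $\tau$ leaves $\hat\beta$ unchanged. We take $\tau=1$, and replace $(\theta,\tau_\varepsilon)$ by $(\theta/\tau,\tau_\varepsilon/\tau)$ at the end. Put $t=1/\theta$. Then $t$ is bounded and $\rho=q/(t^2+q)$.

### A.2 Step 2: Reduce to One Variable

Let $P=AA^\dagger$ and $y_0=\alpha_AA^\top\beta+\varepsilon$. The two regimes differ in the choice of two matrices:
$$(M,W)=\begin{cases}\big((AA^\top)^{-1},\ I_n-A^\dagger A\big),&d<n,\\ \big(I_d-P,\ (A^\top A)^{-1}\big),&d>n.\end{cases}$$
With $K=u^\top Mu$, define the vectors
$$g=A^{\dagger\top}y_0,\qquad h=A^{\dagger\top}v,\qquad p=Mu/K,$$
and the scalars
$$m=\alpha_Zb-u^\top g,\qquad z=u^\top h,\qquad L=K\,v^\top Wv,\qquad N=K\,v^\top Wy_0 .$$
None of these depends on $\theta$. Finally, put $\zeta=t+z$ and $D=\zeta^2+L$.

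**Lemma 1 (The Estimator).** If $A$ has full rank and $L>0$, then $X$ has full rank and
$$\hat\beta=g+rh+(m-\zeta r)p,\qquad u^\top\hat\beta=\alpha_Zb-tr,\qquad\text{where } r=\frac{\zeta m-N}{D}.\tag{2}$$

*Proof.* For a candidate $w\in\mathbb R^d$, set $r=\theta(\alpha_Zb-u^\top w)$ and $x=w-g-rh$. This is a bijection from $\mathbb R^d$ onto the pairs $(r,x)$ with $u^\top x=m-\zeta r$. The residual is
$$y-X^\top w=y_0+rv-A^\top w=(I_n-A^\dagger A)(y_0+rv)-A^\top x .$$

If $d<n$, the last two terms are orthogonal, so least squares minimizes
$$(y_0+rv)^\top W(y_0+rv)+\|A^\top x\|^2 .$$

If $d>n$, then $A^\dagger A=I_n$, so $w$ interpolates exactly when $A^\top x=0$. Such an $x$ is orthogonal to $g+rh$. The minimum-norm interpolator therefore minimizes
$$\|w\|^2=(y_0+rv)^\top W(y_0+rv)+\|x\|^2\qquad\text{subject to }A^\top x=0.$$

In the first case $u^\top x=\langle A^\top Mu,A^\top x\rangle$, and in the second $u^\top x=\langle Mu,x\rangle$. By Cauchy–Schwarz, the last term of either objective is at least $(m-\zeta r)^2/K$, with equality exactly at $x=(m-\zeta r)p$. After multiplying by $K$ and dropping a constant, it remains to minimize
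$$Lr^2+2Nr+(m-\zeta r)^2 .$$
This gives (2). The matrix $X$ has full rank because the minimizer is unique when $d<n$, and every $y$ can be interpolated when $d>n$. ∎

### A.3 Step 3: Evaluate the Inner Products

**Lemma 2 (Limits).** The variable $1/L$ is tame, and
$$m\simeq b\Delta,\qquad z\simeq0,\qquad L\simeq q,\qquad N\simeq0 .$$
The following inner products hold in the sense of $\simeq$.

| | $g$ | $h$ | $p$ |
|---|---|---|---|
| $\beta$ | $q\alpha_A$ | $0$ | $b$ |
| $g$ | $q\alpha_A^2+\kappa\tau_\varepsilon^2$ | $0$ | $\alpha_Ab\,\mathbf 1_{c<1}$ |
| $h$ | | $\kappa$ | $0$ |
| $p$ | | | $1+\kappa$ |

*Proof.* Let $S=d(AA^\top)^\dagger$. Powers of $S$ are taken on the range of $A$, so $S^0=P$ and $S^{-1}=AA^\top/d$. By Lemma 4, each $T_j=\operatorname{tr}(S^j)/d$ is tame, and for $x,x'\in\{u,\beta\}$,
$$x^\top S^jx'\simeq(x^\top x')T_j,\qquad T_0\simeq q,\quad T_1\simeq\kappa,\quad T_2\simeq\frac{c^2}{|1-c|^3}.\tag{3}$$

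Write $g=\alpha_AP\beta+e$ with $e=A^{\dagger\top}\varepsilon$. The matrix $H=A^\dagger A^{\dagger\top}$ has $\operatorname{tr}H=T_1$ and $\|A^\dagger\|^4\le\operatorname{tr}H^2=T_2/d\simeq0$. Lemma 3 therefore gives:

- $\|h\|^2\simeq\kappa$ and $\|e\|^2\simeq\kappa\tau_\varepsilon^2$;
- $e^\top x=\varepsilon^\top A^\dagger x\simeq0$ for every tame $x$ determined by $(A,\beta)$;
- $h^\top x=v^\top A^\dagger x\simeq0$ for every tame $x$ determined by $(A,\beta,\varepsilon)$.

Together with (3) for $j=0$, this proves every claim not involving $p$, $L$ or $N$. It also gives $h^\top p\simeq e^\top p\simeq0$ once $p$ is known to be tame.

*Case $c<1$.* Here $dK=u^\top Su\simeq\kappa$. Its reciprocal is tame, because $1/(dK)\le u^\top S^{-1}u$ by Cauchy–Schwarz. Since $p=Su/(dK)$, (3) gives
$$\|p\|^2\simeq\frac{T_2}{\kappa^2}\simeq1+\kappa,\qquad \beta^\top p\simeq b,\qquad g^\top p=\alpha_A\beta^\top p+e^\top p\simeq\alpha_Ab .$$
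The variable $v^\top Wv$ is $\chi^2_{n-d}$, and $(n-d)/d\to1/\kappa$. Thus $L\simeq1=q$ and $1/L$ is tame. Finally, $WA^\top=0$ and $\|KWv\|^2=KL\simeq0$, so $N=\varepsilon^\top(KWv)\simeq0$.

*Case $c>1$.* Here $K=1-u^\top Pu\simeq1-q$. By left invariance, $K$ has the law of $(\xi_1^2+\dots+\xi_{d-n}^2)/\|\xi\|^2$ with $\xi\sim\mathcal N(0,I_d)$. So $1/K$ is tame, and
$$\|p\|^2=1/K\simeq1+\kappa,\qquad \beta^\top p=(b-\beta^\top Pu)/K\simeq b,\qquad g^\top p=0 .$$
Also $L=K\|h\|^2\simeq(1-q)\kappa=q$ and $N=Kh^\top g\simeq0$. Since $h^\top Av=\|v\|^2$, we have
$$\frac1{\|h\|^2}\le\frac{\|Av\|^2}{d^2}\cdot\frac{d^2}{\|v\|^4}.$$
Both factors are tame by Lemma 3, as $\operatorname{tr}(A^\top A)/d^2=T_{-1}$. Hence $1/L$ is tame. ∎

### A.4 Step 4: Variance and Target Alignment

Since $1/D\le1/L$ is tame, we may substitute Lemma 2 into (2):
$$r\simeq\frac{b\Delta t}{t^2+q},\qquad r^2\simeq\frac{b^2\Delta^2\rho(1-\rho)}q,\qquad m-\zeta r\simeq b\Delta\rho .\tag{4}$$
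The table then gives $\beta^\top\hat\beta\simeq q\alpha_A+b^2\rho\Delta$ and
$$\|\hat\beta\|^2\simeq q\alpha_A^2+\kappa\tau_\varepsilon^2+b^2\rho\left[\Delta^2\Big(\frac\kappa q(1-\rho)+(1+\kappa)\rho\Big)+2\alpha_A\Delta\mathbf 1_{c<1}\right].$$
For $c<1$ we have $\kappa/q=c/(1-c)$ and $1+\kappa=1/(1-c)$. For $c>1$ both equal $c/(c-1)$. So the bracket is $\Phi$, and taking expectations gives the variance and alignment terms.

### A.5 Step 5: Bias

Write $\beta=bu+\beta_\perp$ and $f=\zeta A^\dagger u+KWv$. Then $r=(\zeta\alpha_Zb-f^\top y_0)/D$ is linear in $(\beta,\varepsilon)$, so
$$r=br_0+r_1,\qquad r_1=-\frac{\alpha_A\beta_\perp^\top Af+\varepsilon^\top f}{D}.$$
Here $r_0$ is the value of $r$ in the model with $\beta=u$ and $\varepsilon=0$. Given $(A,v)$, the term $r_0$ is fixed and $r_1$ is centered. By (2),
$$\mathbb E(\tilde\alpha_Zb-u^\top\hat\beta)^2=b^2\,\mathbb E(\delta+tr_0)^2+t^2\,\mathbb Er_1^2 .\tag{5}$$

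**The main term.** Work in the model with $\beta=u$ and $\varepsilon=0$. We need $\mathbb Er_0$ up to $o(t)$, which is finer than (4) when the spike grows.

The reflection $v\mapsto-v$ preserves the joint law, fixes $m$ and $L$, and negates $z$ and $N$. With $D_\pm=(t\pm z)^2+L\ge L$,
$$\frac{r_0(v)+r_0(-v)}{2t}=\frac1{2t}\left[\frac{(t+z)m-N}{D_+}+\frac{(t-z)m+N}{D_-}\right]=\frac{m(t^2-z^2+L)+2zN}{D_+D_-}\simeq\frac{\Delta}{t^2+q}.$$
Since $1-\rho=t^2/(t^2+q)$, this gives $t\,\mathbb Er_0=(1-\rho)\Delta+o(t^2)$. From (4) we also have $t^2\,\mathbb Er_0^2=(1-\rho)^2\Delta^2+o(t^2)$. Therefore
$$\mathbb E(\delta+tr_0)^2=\big(\delta+(1-\rho)\Delta\big)^2+o(t^2).\tag{6}$$

Equation (4) also shows that $r_1=r-br_0\simeq0$. **This completes the proof with total error $o(1)$ when $\tilde\theta=O(\theta)$.** The remaining calculation gives the finer remainder, which matters for larger test spikes.

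**The term of order $1/d$.** Put $F=\|Af\|^2-(u^\top Af)^2$. The covariance of $\beta_\perp$ is $\frac{1-b^2}{d-1}(I-uu^\top)$, so
$$\mathbb E[r_1^2\mid A,v]=\frac1{D^2}\left(\alpha_A^2\frac{1-b^2}{d-1}F+\tau_\varepsilon^2\|f\|^2\right).$$
We claim that
$$F\simeq q(1-q)(t^2+1),\qquad d\|f\|^2\simeq\kappa(t^2+1).\tag{7}$$

For $c<1$, this follows from $Af=\zeta u$ and $\|f\|^2=KD$.

For $c>1$, we have $Af=\zeta Pu+Kh$, so $F\simeq t^2q+(1-q)q-t^2q^2$, as claimed. Next,
$$d\|f\|^2=\zeta^2u^\top Su+2\zeta K\,v^\top(dWA^\dagger u)+K^2v^\top(dW^2)v .$$
Here $\|dWA^\dagger u\|^2=u^\top S^3u/d\simeq0$. The matrix $dW^2$ has trace $T_2$, and its square has trace $T_4/d\simeq0$. Lemma 3 gives $d\|f\|^2\simeq t^2\kappa+(1-q)^2T_2\simeq\kappa(t^2+1)$, which proves (7).

It follows that
$$t^2\,\mathbb Er_1^2=\frac{(1-b^2)q(1-q)\alpha_A^2+\kappa\tau_\varepsilon^2}{d}\,\frac{\theta^2+1}{(q\theta^2+1)^2}+o(t^2/d).$$
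Replacing $1-b^2$ by $1$ costs $O(b^2t^2/d)$, which lies within the stated remainder. Inserting this and (6) into (5), and restoring $\tau$, gives the bias. Theorem 4 follows from (1). ∎

## B Probability Lemmas

**Lemma 3 (Gaussian Forms).** Let $\xi$ be a standard Gaussian vector, independent of a random vector $x$ and a random matrix $H\succeq0$.

1. If $\|x\|\simeq0$, then $\xi^\top x\simeq0$.
2. If $\operatorname{tr}H$ is tame, so is $\xi^\top H\xi$. If also $\operatorname{tr}H^2\simeq0$, then $\xi^\top H\xi\simeq\operatorname{tr}H$.
3. As $\nu\to\infty$, $\ \chi^2_\nu/\nu\simeq1\simeq\nu/\chi_\nu^2$.

*Proof.* Given $x$, the variable $\xi^\top x$ has the law of $\|x\|\xi_1$. This proves the first claim.

Given $H$, diagonalize it. The form $\xi^\top H\xi$ has conditional mean $\operatorname{tr}H$ and conditional variance $2\operatorname{tr}H^2$. By Minkowski's inequality, its conditional $j$th moment is at most $(\operatorname{tr}H)^j\,\mathbb E\xi_1^{2j}$. This proves the second claim.

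The third follows from the law of large numbers and the identity $\mathbb E(\chi^2_\nu)^j=2^j\Gamma(\nu/2+j)/\Gamma(\nu/2)$ for $j>-\nu/2$. ∎

**Lemma 4 (Spectral Forms).** Under Assumption 2 with $\tau=1$, every $T_j$ is tame and (3) holds.

*Proof.* We have
$$T_j=\frac kd\Big(\frac d\ell\Big)^j\cdot\frac1k\sum_i\lambda_i^{-j},$$
which is tame by Jensen's inequality and Assumption 2(b). Clearly $T_0\to q$.

For $j=1,2$, truncating $\lambda^{-j}$ at height $R$ changes it by at most $\lambda^{-2j}/R$. Weak convergence and Assumption 2(b) therefore give $\frac1k\sum_i\lambda_i^{-j}\to\int\lambda^{-j}d\mu$ in probability, where
$$d\mu=\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi c_0\lambda}\,d\lambda\quad\text{on }[\lambda_-,\lambda_+],\qquad\lambda_\pm=(1\pm\sqrt{c_0})^2 .$$
The substitution $\lambda\mapsto(1-c_0)^2/\lambda$ shows that $\int\lambda^{-j}d\mu=(1-c_0)^{1-2j}\int\lambda^{j-1}d\mu$. The last integral equals $1$ for $j=1,2$, which gives the limits of $T_1$ and $T_2$.

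Now let $x$ be a unit vector independent of $A$. By left invariance, $(x^\top S^jx,\,T_j)$ has the law of $(\xi^\top S^j\xi/\|\xi\|^2,\,T_j)$. Apply Lemma 3 with $H=S^j/d$, for which $\operatorname{tr}H^2=T_{2j}/d$. This gives $x^\top S^jx\simeq T_j$. Polarization with $u\pm\beta$ gives the mixed forms. ∎

## C Proof of the Specific Cases

When $\tilde\theta=\theta$ and $\delta=0$, the bias is $\tau^2b^2\Delta^2\rho(1-\rho)/q+o(1)$. If also $\tilde\tau=\tau$ and $\tilde\alpha_A=\alpha_A$, adding the four terms gives
$$\mathcal R=\kappa\tau_\varepsilon^2+\tau^2(1-q)\alpha_A^2+\tau^2b^2\rho\left[\frac{1-\rho}q\Delta^2+\Phi-2\alpha_A\Delta\right]+o(1).$$
For $c<1$, the bracket is $\Delta^2/(1-c)$. For $c>1$, use
$$c(1-\rho)+\frac c{c-1}=\frac c{c-1}\,\frac{\theta^2+c^2\tau^2}{\theta^2+c\tau^2}.$$
This proves Theorem 2, and setting $\Delta=(1-q)\alpha$ gives Theorem 1.

Changing the test coefficients leaves the variance fixed. The change in the bias is the second term of Theorem 3. The change in data noise plus target alignment is the third. ∎

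## D The Moment Condition

This appendix justifies Remark 1. It is not used in the proof of Theorem 4. Let $G$ be a $d\times n$ matrix of independent standard Gaussians.

**Proposition 1.** The matrix $A=\tau G$ satisfies Assumption 2.

*Proof.* The spectral limit in (a) is the Marchenko–Pastur theorem [4, Chapter 3], and the rest of (a) is immediate. For $s>0$ and $k\ge2$,
$$\mathbb P\big(\|G\|>\sqrt k+\sqrt\ell+s\big)\le \mathrm e^{-s^2/2},\qquad \mathbb P\left(\|G^\dagger\|\ge\frac{\mathrm e\sqrt\ell}{\ell-k+1}\,s\right)\le s^{-(\ell-k+1)} .$$
The first bound is [3, Theorem II.13]. The second is due to [1]; see [7, Proposition A.3]. Since $\ell-k=\Theta(\ell)$, both $\max_i\lambda_i$ and $\max_i\lambda_i^{-1}$ are tame. This gives (b). ∎

**Proposition 2.** For every $c\ne1$, some noise matrix satisfying Assumption 2(a) violates the variance formula.

*Proof.* Divide the two smallest singular values of $G$ by $n$. Multiply the result by the deterministic constant that restores unit entry variance, and call this matrix $A$. The constant lies between $1$ and $(1-2/k)^{-1/2}$.

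The construction preserves orthogonal invariance, finiteness of entry moments and the limiting spectral law. Invariance under sign changes of rows and columns makes the entries centered and uncorrelated. So (a) holds with $\tau=1$.

Take $\alpha_Z=\alpha_A=0$ and $\theta=\tau_\varepsilon=\tilde\tau=1$. The variance term is then $\mathbb E\|X^\dagger\|_F^2$. Almost surely $A$ has full rank and $L>0$, so $X$ has full rank by Lemma 1. Weyl's inequality for a rank-one perturbation gives, for large $n$,
$$\sigma_k(X)\le\sigma_{k-1}(A)\le2\|G\|/n .$$
With probability tending to one, $\|G\|\le3\sqrt\ell$. Hence $\mathbb E\|X^\dagger\|_F^2=\Omega(n)$, whereas the formula predicts the finite limit $\kappa$. ∎
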